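\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{booktabs,enumitem,parskip,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mainthm}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Mon}{\mathfrak{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bfpi}{\boldsymbol{\pi}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\Opt}{\operatorname{Opt}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{\textbf{Fair Sampling at the Entropy Rate with Stopping Sets,\\
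and the Cost of the Bernard--Letac Construction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bernard--Letac sampler turns an unknown non-degenerate i.i.d.\ source into a fair $m$-sided die. It decides when to stop from the symbol counts alone, by waiting until their multinomial coefficient is divisible by $m$. For prime $m$ this takes at least $m$ draws. We show that divisibility is unnecessary. For every $m$ we give an explicit set of count vectors, independent of the source, whose hitting time supports an exactly fair outcome. For each fixed source on a finite or countable alphabet, its expected cost is asymptotically optimal among all fair procedures as $m\to\infty$. This cost is asymptotic to $(\log m)/H$ when the entropy $H$ is finite, and we determine it for infinite entropy as well. For the original sampler and a fixed source, we prove the conjectured bound $O(m)$ and show that the expected cost is asymptotic to the largest prime factor of $m$ for almost all $m$. For a finitely supported source, suitable moduli depending on the source cost only $(\log m)/H+(\log m)^{1/2+o(1)}$, and the exponent $1/2$ cannot be lowered.
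\end{abstract}

\section{Introduction and Background}
\label{sec:intro}

A device emits independent symbols with an unknown common distribution $\bfpi$. We wish to choose one of $m$ outcomes with probability exactly $1/m$, whatever $\bfpi$ may be, and to use few symbols. Von Neumann~\cite{vn} solved the problem for a coin and $m=2$. Hoeffding and Simons~\cite{hs} improved his solution by following the walk of symbol counts until it enters a fixed set of lattice points. Bernard and Letac~\cite{bl} developed such \emph{stopping sets} for every $m$ and every finite or countable alphabet. Their set $H_m$ consists of the count vectors whose multinomial coefficient is divisible by $m$. It is the largest set for which the paths to each stopping point can be shared equally among the outcomes.

Gravel~\cite{gravel} recently compared the cost of this sampler with the entropy bound $(\log m)/H(\bfpi)$. For prime $m$ the cost is asymptotic to $m$, which is exponentially larger. He left open the cost for composite $m$, the best choice of modulus, the possibility of a better stopping boundary, and the right lower bound when the entropy is infinite (Problems P2, P3, P4 and P6 of~\cite{gravel}).

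These problems are parts of one question: how fast can a fair sampler be if it stops according to the counts alone? We show that it can be asymptotically as fast as any fair sampler, once the paths are allowed to be shared unequally (Sections~\ref{sec:algorithm} and~\ref{sec:entropy}). We then measure what equal sharing costs, for typical moduli (Section~\ref{sec:typical}) and for the best ones (Section~\ref{sec:best}).

\subsection*{Main results}

Let $I\subset\{0,1,2,\dots\}$ be an alphabet with at least two letters, and let $m\ge2$. Every source $\bfpi=(\pi_i)_{i\in I}$ is assumed non-degenerate, meaning that $\pi_i<1$ for all $i$. Let $\Mon$ be the set of finitely supported vectors in $\N^I$, ordered componentwise, and put
\[
 |x|=\sum_i x_i,\qquad c(x)=\frac{|x|!}{\prod_i x_i!}.
\]
The vector of counts after $t$ draws is $S_t$, and $T(E)$ is the first time that $S_t$ lies in $E\subset\Mon$. Logarithms are natural.

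A \emph{fair procedure} is an almost surely finite stopping time $T$ together with an output $J$, determined by the first $T$ draws, that is uniform on $\{1,\dots,m\}$ for every source. Write $\Opt(m,\bfpi)$ for the infimum of $\E T$ at the source $\bfpi$ over all fair procedures. Following~\cite{hs}, a procedure is \emph{even} if, for each $x$, its stopping words with count vector $x$ are shared equally among the outputs.

Call $x\in\Mon$ \emph{ripe} if $|x|\ge2$ and $c(y)\ge m$ for every $y\le x$ with $|y|=|x|-2$. Our stopping set is
\begin{equation}\label{eq:E}
 E_m=\{x\text{ ripe}:\ |x|\text{ is even and the first nonzero coordinate of $x$ is even}\}.
\end{equation}
For a coin, the rule is to stop at the first ripe point where the numbers of heads and tails are both even. The first theorem says that this rule is fair and asymptotically optimal.

\begin{mainthm}\label{main:set}
For every $m\ge2$ there is a fair procedure with stopping time $T(E_m)$. For each fixed source $\bfpi$,
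\[
 \E\,T(E_m)\sim\Opt(m,\bfpi)\qquad(m\to\infty).
\]
If $\bfpi$ has finite support, then $\E\,T(E_m)=(\log m)/H(\bfpi)+O_{\bfpi}(\log\log m)$, and $\E\,T(E_m)$ exceeds the cost of any even procedure by at most a constant depending only on $\bfpi$.
\end{mainthm}

This is proved in Theorems~\ref{thm:fair} and~\ref{thm:cost}. On an infinite alphabet, no choice of stopping sets makes the asymptotic equivalence uniform in $\bfpi$ (Proposition~\ref{prop:ramsey}).

The second theorem identifies the optimal cost. Put $\beta=1-\max_i\pi_i$ and
\[
 \Psi(t)=t\sum_i\pi_i\log\min(1/\pi_i,\,t)\qquad(t\ge1).
\]
This function increases continuously from $0$ to $\infty$. Let $\nu=\nu(m,\bfpi)$ solve $\Psi(\nu)=\log m$.

\begin{mainthm}\label{main:opt}
For every $\eps>0$ there is a constant $C_\eps$ such that, for all $m\ge2$, all alphabets and all sources,
\[
 |\Opt(m,\bfpi)-\nu|\le\eps\nu+C_\eps/\beta .
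\]
Moreover, $\Opt(m,\bfpi)$ is within absolute constant factors of $\nu+1/\beta$.
\end{mainthm}

The proof is in Section~\ref{sec:entropy}. For a fixed source of finite entropy, $\nu\sim(\log m)/H(\bfpi)$. For infinite entropy, $\nu$ is the replacement sought in Problem P6.

The remaining theorems concern the original sampler. Write $T_m=T(H_m)$, where $H_m=\{x:m\mid c(x)\}$, and let $P^+(m)$ be the largest prime factor of $m$.

\begin{mainthm}\label{main:typical}
For each fixed source, $P^+(m)\le\E T_m\le C_{\bfpi}\,m$ for all $m\ge2$. There is a set of integers of density one, independent of the source, along which $\E T_m\sim P^+(m)$.
\end{mainthm}

The bound $O_{\bfpi}(m)$ was conjectured in~\cite{gravel}. The proof is in Section~\ref{sec:typical}. We obtain the leading term for almost all $m$, not the closed formula that Problem P2 asks about.

The fourth theorem shows that the original sampler reaches the entropy rate at exceptional moduli, and determines the exponent of its excess cost.

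\begin{mainthm}\label{main:best}
Let $\bfpi$ have finite support and entropy $h$. There are constants $\delta,C>0$, depending on $\bfpi$, with the following properties.
\begin{enumerate}[label=\emph{(\alph*)}]
\item For every large $m$,
\[
 \E T_m\ge\frac{\log m}{h}+\delta\sqrt{\log m}\,\log\log m ,
\]
and $T_m$ exceeds the right side with probability at least $3/4$.
\item There are moduli $m=m_n$, depending on $\bfpi$, with $\log m_n\sim nh$ and
\[
 \E T_m\le\frac{\log m}{h}+C\sqrt{\log m}\,(\log\log m)^2 .
\]
For a second such sequence, $T_m\le(\log m)/h+C\sqrt{\log m}\,\log\log m$ with probability at least $3/4$.
\end{enumerate}
\end{mainthm}

This is proved in Section~\ref{sec:best}. The efficiency $(\log m)/(h\,\E T_m)$, which tends to $0$ along the primes, therefore has upper limit $1$. The two bounds on the excess have the same order for the median. For the mean they differ by a factor $\log\log m$.

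\subsection*{Related work}

Elias~\cite{elias} and Peres~\cite{peres} extract fair bits from long blocks at the entropy rate. For a single $m$-sided die, Stout and Warren~\cite{sw} improved on the lattice procedures by passing to trees, where stopping depends on the order of the draws. Seroussi and Weinberger~\cite{ser} found the best procedure among those that remain fair under truncation. For a fixed positive source on $k$ letters, its cost is $(\log m+\frac{k-1}{2}\log\log m+O(1))/H(\bfpi)$. The entropy rate was thus known to be attainable with order-dependent stopping. Theorem~\ref{main:set} matches that cost, up to a constant, with a stopping set. Theorem~\ref{main:opt} extends the first-order theory to alphabets that are infinite or grow with $m$.

Hoeffding and Simons~\cite{hs} already observed that a procedure that is not even can be faster when $m=2$. That a stopping set with gaps admits several unbiased estimators of one quantity goes back to Girshick, Mosteller and Savage~\cite{gms}. Passing rounding remainders to later levels is familiar from Knuth and Yao~\cite{ky} and from Bernoulli factories~\cite{np}. The difficulty here is that a stopping point must stop \emph{all} arriving paths, so some outcomes are overpaid and the excess must be recovered later. The lower bound in Theorem~\ref{main:opt} starts from a maximum-likelihood observation used in~\cite{gravel}. Greatest common divisors of consecutive binomial coefficients, which supply the moduli of Theorem~\ref{main:best} for a coin, were studied in~\cite{jos}.

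\subsection*{Notation and background}

The draws are $a_1,a_2,\dots$, the unit vectors of $\Mon$ are $\be_i$, and $\bfpi^x=\prod_i\pi_i^{x_i}$. The \emph{parents} of $x$ are the points $x-\be_i$ with $x_i\ge1$, and $s(x)$ is their number. Since $c(x)$ counts the paths from $0$ to $x$, it is the sum of $c$ over the parents of $x\ne0$, and $c(x+y)\ge c(x)c(y)$. In particular $c$ is nondecreasing. If $y$ is a parent of $x$, then $c(x)\le|x|\,c(y)$.

Let $m_E(x)$ count the paths from $0$ to $x$ that avoid $E\setminus\{x\}$. Bernard and Letac~\cite{bl} proved that $m$ divides $m_E(x)$ for all $x\in E$ if and only if $E\subset H_m$. Our lower bounds on $T_m$ therefore hold for every even procedure given by a stopping set.

We use Kummer's theorem: the valuation $v_p\binom tX$ is the number of carries when $X$ and $t-X$ are added in base $p$. Equivalently,
\begin{equation}\label{eq:kummer}
 v_p\binom tX=\#\{j\ge1:\ X\bmod p^j>t\bmod p^j\}.
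\end{equation}

\section{The Algorithm}
\label{sec:algorithm}

Fix $m$ and write $E=E_m$. For $u\in[0,1]$, define $R_u$ on $\Mon$ by $R_u(0)=u$ and
\begin{equation}\label{eq:R}
 R_u(x)=\sum_{y\text{ parent of }x}\widetilde R_u(y),\qquad
 \widetilde R_u(y)=\begin{cases}R_u(y)-\floor{R_u(y)},&y\in E,\\ R_u(y),&y\notin E.\end{cases}
\end{equation}
One may think of $R_u(x)$ as the number of paths to $x$ still owed to an event of probability $u$. A stopping point pays the integer part and passes on the rest. We have $R_u\ge0$, $R_0=0$ and $R_1=m_E$.

The following lemma shows that the payments can always be made.

\begin{lemma}\label{lem:monotone}
If $u,v\in[0,1]$ and $v-u\ge1/m$, then $R_v(z)-R_u(z)\ge\min(1,c(z)/m)$ for every $z\in\Mon$.
\end{lemma}

\begin{proof}
Put $d=R_v-R_u$ and use induction on $|z|$. The case $z=0$ is the hypothesis. If no parent of $z\neq0$ lies in $E$, then
\[
 d(z)=\sum_y d(y)\ge\sum_y\min(1,c(y)/m)\ge\min(1,c(z)/m).
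\]

Suppose that $z$ has a parent $x\in E$. Then $|z|$ is odd and $s(z)\ge2$. Each parent in $E$ contributes a difference of two fractional parts to $d(z)$, hence more than $-1$.

Let $y$ be a parent of $z$ outside $E$, and let $w$ be any parent of $y$. Since $|w|$ is odd, $w\notin E$. Since $w$ arises from $z\ge x$ by removing two units, the componentwise minimum of $w$ and $x$ has coordinate sum at least $|x|-2$. As $x$ is ripe, $c(w)\ge m$, and so $d(w)\ge1$ by induction. Thus $y$ contributes $d(y)\ge s(y)$. Also $s(y)\ge2$, because $c(y)\ge m>1$.

Let $z_a$ be the first nonzero coordinate of $z$. If $z_a$ is odd, every parent $z-\be_b$ with $b\ne a$ lies outside $E$. There is at least one such parent, so $d(z)\ge2-1=1$. If $z_a$ is even, then $y=z-\be_a$ lies outside $E$ and $s(y)=s(z)$. Hence $d(z)\ge s(z)-(s(z)-1)=1$.
\end{proof}

Let $\rho_m$ be the first time that $S_t$ is ripe. The parity conditions add only a bounded expected delay.

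\begin{lemma}\label{lem:delay}
Every point above a ripe point is ripe. If $a$ is the least letter with $\pi_a>0$, then
\[
 \E\,T(E_m)\le\E\rho_m+\frac{3}{\pi_a(1-\pi_a)}<\infty .
\]
\end{lemma}

\begin{proof}
Let $x$ be ripe and $x'\ge x$. If $y\le x'$ and $|y|=|x'|-2$, then $|\min(x,y)|\ge|x|-2$, so $c(y)\ge m$. This proves the first claim. A point with two coordinates at least $m+2$ is ripe, so $\E\rho_m<\infty$.

After time $\rho_m$, wait for a draw of $a$. From then on the first nonzero coordinate is $x_a$. From any state, both $x_a$ and $|x|-x_a$ become even within two draws with probability at least $\pi_a(1-\pi_a)$. The expected delay is at most $1/\pi_a+2/(\pi_a(1-\pi_a))$.
\end{proof}

The same stopping time serves every target distribution whose atoms are at least $1/m$.

\begin{theorem}\label{thm:fair}
Let $0=u_0<u_1<\dots<u_\ell=1$ with $u_j-u_{j-1}\ge1/m$. For each $x\in E$, number the paths that first hit $E$ at $x$ from $0$ to $m_E(x)-1$. When the walk stops at $x$ along path number $r$, let $J$ be the least $j$ with $r<\floor{R_{u_j}(x)}$. Then $\Pb(J=j)=u_j-u_{j-1}$ for every source.
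\end{theorem}

\begin{proof}
By Lemma~\ref{lem:monotone}, $0=R_{u_0}\le R_{u_1}\le\dots\le R_{u_\ell}=m_E$. So $J$ is well defined and, with $u=u_j$,
\[
 \Pb(J\le j)=\sum_{x\in E}\floor{R_u(x)}\,\bfpi^x .
\]
Since $\sum_i\pi_i=1$, the recursion~\eqref{eq:R} gives $\sum_{|x|=t+1}R_u(x)\bfpi^x=\sum_{|y|=t}\widetilde R_u(y)\bfpi^y$. All terms are nonnegative, so this also holds for countable $I$. By induction,
\[
 u=\sum_{x\in E,\ |x|<t}\floor{R_u(x)}\,\bfpi^x+\sum_{|x|=t}R_u(x)\,\bfpi^x .
\]
The last sum is at most $\sum_{|x|=t}m_E(x)\bfpi^x=\Pb(T(E)\ge t)$, which tends to $0$ by Lemma~\ref{lem:delay}. Hence $\Pb(J\le j)=u_j$.
\end{proof}

Taking $u_j=j/m$ gives Algorithm~\ref{alg:main}, in which paths are ordered by their last differing letter.

\begin{algorithm}[H]
\caption{Fair $m$-way Sampling with the Stopping Set $E_m$}
\label{alg:main}
\begin{algorithmic}[1]
\Require Modulus $m$, draws $a_1,a_2,\dots$ from an unknown source
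\Ensure $J$ uniform on $\{1,\dots,m\}$
\State Draw until the first time $T$ with $S_T\in E_m$; set $x\gets S_T$
\State Compute $\widetilde R_1$ on the box $[0,x]$ by~\eqref{eq:R}
\State $r\gets\sum_{t=1}^T\sum_{b<a_t}\widetilde R_1(S_t-\be_b)$ \Comment{terms outside $\Mon$ are zero}
\State \Return the least $j$ with $r<\floor{R_{j/m}(x)}$ \Comment{found by bisection}
\end{algorithmic}
\end{algorithm}

Each bisection step makes one pass over the box, on integers $mR_{j/m}(y)\le m\,c(x)$. The assignment takes $O\bigl(s(x)\log m\prod_i(x_i+1)\bigr)$ arithmetic operations, which is polynomial in $T$ for a fixed finite alphabet.

\subsection{A worked example}

For a coin and any $2\le m\le15$, the set $E_m$ consists of the points whose two coordinates are even and at least $4$. For $m=3$ the first stopping points share their paths as follows.

\begin{center}
\begin{tabular}{lccc}
\toprule
$x$ & $c(x)$ & $m_E(x)$ & Paths given to outputs $1,2,3$\\
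\midrule
$(4,4)$ & 70 & 70 & $23,\ 23,\ 24$\\
$(6,4)$, $(4,6)$ & 210 & 140 & $47,\ 47,\ 46$\\
$(8,4)$, $(4,8)$ & 495 & 285 & $95,\ 95,\ 95$\\
$(6,6)$ & 924 & 224 & $76,\ 76,\ 72$\\
\bottomrule
\end{tabular}
\end{center}

Output $3$ receives an extra path at $(4,4)$ and repays it later. Its net advantage over output $1$ is $\pi_0^4\pi_1^4(1-\pi_0^2-\pi_1^2-4\pi_0^2\pi_1^2-\cdots)$, and Theorem~\ref{thm:fair} shows that the full series vanishes for every bias.

\section{Complexity and Entropy}
\label{sec:entropy}

For $x\in\Mon$ put
\[
 \psi(x)=\sum_i x_i\log\frac{|x|}{x_i}=\inf_{\bfpi}\,(-\log\bfpi^x).
\]
This function is nondecreasing, and $\log c(x)\le\psi(x)$ because $c(x)\bfpi^x\le1$. A stopping word of a fair procedure has probability at most $1/m$ under every source. Hence every fair procedure satisfies
\begin{equation}\label{eq:ML}
 \psi(S_T)\ge\log m .
\end{equation}
The next lemma shows that $\psi(S_t)$ and $\log c(S_t)$ are both close to $\Psi(t)$, uniformly in the source.

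\begin{lemma}\label{lem:conc}
For every $\eps>0$ there is $b_\eps\ge1/\eps$ such that, for every source and every integer $t\ge b_\eps/\beta$, with probability at least $1-\eps$,
\[
 (1-\eps)\Psi(t)+2\log t\le\log c(S_t)\le\psi(S_t)\le(1+\eps)\Psi(t).
\]
\end{lemma}

\begin{proof}
Write $x=S_t$, $\Psi=\Psi(t)$ and $b=\beta t\le t$. All estimates are uniform in $\bfpi$ as $b\to\infty$. Let $i_0$ be a most likely letter, and put
\[
 y_i=t\pi_i,\qquad g_i=\log\frac{t}{\max(y_i,1)},\qquad Y=\sum_i x_ig_i .
\]
Then $\E Y=\sum_iy_ig_i=\Psi$. For $i\ne i_0$ we have $\pi_i\le\min(\beta,1/2)$, so $g_i\ge\max(\log(t/b),\log2)$. Therefore
\[
 \Psi\ge\frac b2\log\frac{2t}{b}\ge\frac{b\log t}{2\log_2b},
\]
which gives $b=O(\Psi)$ and $\log t=o(\Psi)$. Next, $g_i\ge\frac12\log t$ if $y_i\le\sqrt t$, while $y_ig_i\ge\sqrt t\log2$ if $\sqrt t<y_i\le t/2$. In both cases $\log(1+y_i)=O(y_ig_i/\log t)$, so
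\begin{equation}\label{eq:small}
 \sum_{i\ne i_0}\log(1+y_i)=o(\Psi).
\end{equation}

\emph{Upper bound.} The variable $Y$ is a sum of $t$ independent terms in $[0,\log t]$, so its variance is at most $\Psi\log t=o(\Psi^2)$. The inequality $\log z\le z-1$ gives
\[
 \psi(x)-Y=\sum_ix_i\log\frac{\max(y_i,1)}{x_i}\le\sum_{i:\,y_i>1}(y_i-x_i).
\]
The right side has mean zero. Its variance is at most $b$, since the range of summation is empty or contains $i_0$. Hence $\E(\psi(x)-\Psi)^+=o(\Psi)$.

\emph{Lower bound.} The same inequality gives $\E[x_i\log(x_i/y_i)]\le1$ when $y_i>1$, and $\E[x_i\log x_i]\le y_i^2$ when $y_i\le1$. By~\eqref{eq:small},
\[
 \E(Y-\psi(x))\le\sum_i\min(1,y_i)=o(\Psi).
\]
The function $\lambda(j)=\log j!-j\log j+j$ is increasing on $\N$, and $\lambda(j)\le2\log(1+j)$. Thus
\[
 \psi(x)-\log c(x)=\sum_i\lambda(x_i)-\lambda(t)\le2\sum_{i\ne i_0}\log(1+x_i).
\]
By Jensen's inequality and~\eqref{eq:small}, this has expectation $o(\Psi)$. So $\E\log c(x)\ge\Psi-o(\Psi)$. Together with $\log c\le\psi$ and the upper bound, this yields $\E|\log c(x)-\Psi|=o(\Psi)$. Markov's inequality completes the proof.
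\end{proof}

\begin{proof}[Proof of Theorem~\ref{main:opt}]
Let $0<\eps<1/4$. We use the fact that $\Psi(t)/t$ is nondecreasing.

For the lower bound put $t=\floor{(1-\eps)\nu}$. If $t<b_\eps/\beta$, then $\nu=O(b_\eps/\beta)$ and there is nothing to prove. Otherwise $\psi(S_t)\le(1-\eps^2)\log m$ with probability at least $1-\eps$. By~\eqref{eq:ML}, every fair procedure has $T>t$ on this event, so $\E T\ge(1-\eps)^2\nu$.

For the upper bound put $t_\eps=\ceil{\max((1+2\eps)\nu,\,b_\eps/\beta)}$. Then $(1-\eps)\Psi(t_\eps)\ge\log m$, so
\begin{equation}\label{eq:big}
 \Pb\bigl(c(S_{t_\eps})\ge m\,t_\eps^2\bigr)\ge1-\eps .
\end{equation}
Consider the greedy even procedure (compare~\cite{sw,ser}). Among the surviving words with a given count vector, it stops the largest possible multiple of $m$ and shares them equally. Fewer than $m$ words with each count vector survive, so
\[
 \Pb(T>t)\le f(t):=\E\min\bigl(1,m/c(S_t)\bigr).
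\]
The function $f$ is nonincreasing, and $f(s+t)\le f(s)f(t)$ because $c(x+y)\ge c(x)c(y)$. By~\eqref{eq:big}, $f(t_\eps)\le2\eps$. Hence $\E T\le t_\eps/(1-2\eps)$ for every source. In particular the procedure terminates and is fair. Rescaling $\eps$ gives the first assertion.

Finally, \eqref{eq:ML} forbids stopping while all draws equal the most likely letter. So $\Opt\ge\sum_{t\ge0}(1-\beta)^t=1/\beta$, and the second assertion follows from the first.
\end{proof}

For example, the source $\pi_i=1/(Zi\log^2i)$ on $i\ge2$, where $Z$ is the normalizing constant, has infinite entropy. Here $\Psi(t)\sim Z^{-1}t\log\log t$, so $\Opt(m,\bfpi)\sim Z\log m/\log\log\log m$.

We now complete the proof of Theorem~\ref{main:set}. Let $\tau_m$ be the first time that $c(S_t)\ge m$. Every even procedure has $T\ge\tau_m$.

\begin{theorem}\label{thm:cost}
For each fixed source, $\E\,T(E_m)\sim\Opt(m,\bfpi)\sim\nu$ as $m\to\infty$. If the support of $\bfpi$ is finite, then $\E\,T(E_m)=\E\tau_m+O_{\bfpi}(1)$ and $\E\tau_m=(\log m)/H(\bfpi)+O_{\bfpi}(\log\log m)$.
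\end{theorem}

\begin{proof}
A point with $c(x)\ge m|x|^2$ and $|x|\ge2$ is ripe. Cut the draws into blocks of length $t_\eps$. By~\eqref{eq:big}, the count vector of each block is ripe with probability at least $1-\eps$, and once this happens the walk is ripe. So $\E\rho_m\le t_\eps/(1-\eps)$. Since $\nu\to\infty$, Lemma~\ref{lem:delay} and Theorems~\ref{main:opt} and~\ref{thm:fair} give the first claim.

Let the support have $k$ letters, and write $\tau=\tau_m$. Once each letter has been drawn twice after time $\tau$, removing any two units leaves a point above $S_\tau$. Hence $0\le\E(\rho_m-\tau)\le\sum_{\pi_i>0}2/\pi_i$, and Lemma~\ref{lem:delay} gives the second claim.

By Wald's identity, $H(\bfpi)\E\tau=\E(-\log\bfpi^{S_\tau})\ge\E\log c(S_\tau)\ge\log m$. In the other direction, $\Pb(S_\tau=x)\le c(x)\bfpi^x$ shows that $H(\bfpi)\E\tau$ is at most $\E\log c(S_\tau)$ plus the entropy of $S_\tau$. We have $c(S_\tau)\le m\tau$, and an $\N$-valued variable with mean $\mu$ has entropy at most $1+\log(1+\mu)$. Thus
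\[
 H(\bfpi)\,\E\tau\le\log m+(k+1)\bigl(1+\log(1+\E\tau)\bigr),
\]
which gives the last claim.
\end{proof}

The source must be fixed in Theorem~\ref{main:set}. On an infinite alphabet, divisibility reappears when the source is chosen after the stopping set. The proof is a Ramsey argument of the kind used by Yao~\cite{yao}.

\begin{proposition}\label{prop:ramsey}
Let $I$ be infinite, let $T(E)$ be the stopping time of a fair procedure, and let $K$ be the least integer with $m\mid K!$. There are uniform sources on $N$ letters for which $\Pb(T(E)\ge K)\to1$ as $N\to\infty$.
\end{proposition}

\begin{proof}
For each $t<K$, color a $t$-element set $A\subset I$ by two data: whether its indicator vector lies in $E$, and how many orderings of $A$ are stopping words with output $1$. Ramsey's theorem gives an infinite $I'\subset I$ on which the color depends only on $t$. Take the uniform source on $N$ letters of $I'$. Its first $K$ draws are distinct with probability tending to $1$.

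Suppose that the $t$-element subsets of $I'$ lie in $E$ for some $t<K$, and take the least such $t$. Then $1/m=\Pb(J=1)\to r/t!$ for an integer $r$, so $m\mid t!$. This contradicts $t<K$. Hence the walk does not stop before time $K$ when these draws are distinct.
\end{proof}

For prime $m$ we have $K=m$, while these sources have $\Opt=O(\log m/\log\log m)$ for large $m$ and $N$, by Theorem~\ref{main:opt}.

\section{The Bernard--Letac Sampler at a Typical Modulus}
\label{sec:typical}

From now on the source is fixed, and constants may depend on it. Choose a letter $a$ with $\pi_a>0$ and let $X_t$ be its count, so that $\binom t{X_t}$ divides $c(S_t)$. An increment of $X$ over $\ell$ draws has a unimodal law with atoms $O(\ell^{-1/2})$. The masses of two residue classes differ by at most twice the largest atom. Hence, for all $q$ and $r$,
\begin{equation}\label{eq:equi}
 \Pb(X_{t+\ell}\equiv r \bmod q\mid a_1,\dots,a_t)=1/q+O(\ell^{-1/2}).
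\end{equation}

Since $c(x)$ divides $|x|!$, we always have $T_m\ge P^+(m)$. The linear upper bound follows from the next proposition and the Markov property.

\begin{proposition}\label{prop:linear}
There is $\kappa>0$ such that, for every $m$ and every starting point, the walk visits $H_m$ within $2m$ draws with probability at least $\kappa$.
\end{proposition}

\begin{proof}
By~\eqref{eq:kummer}, $S_t\in H_m$ whenever $m\mid t$ and $\gcd(X_t,m)=1$. At most $2m$ suitable draws give $X_t\equiv1$ and $t-X_t\equiv-1$ modulo $m$. This handles bounded $m$, so let $m$ be large. Let $\omega$ be its number of distinct prime factors. We use $2^\omega=m^{o(1)}$ and, for Euler's function, $\varphi(m)/m\ge1/(\omega+1)$.

If $\omega\le3$, take a multiple $t$ of $m$ that lies between $m$ and $2m$ draws ahead. By~\eqref{eq:equi} and inclusion--exclusion, $\gcd(X_t,m)=1$ with probability at least $1/4-o(1)$.

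Let $\omega\ge4$. At most three of the prime powers exactly dividing $m$ exceed $m^{1/4}$. Among the others, choose $q=p^e$ with $p$ largest, so that $p\ge\omega-2$. Put $d=m/p\ge m^{3/4}$. By~\eqref{eq:kummer}, a multiple $t$ of $d$ has $S_t\in H_m$ provided that
\begin{equation}\label{eq:success}
 \gcd(X_t,m)=1\qquad\text{and}\qquad X_t\bmod q>t\bmod q .
\end{equation}
Take $p$ consecutive multiples of $d$ lying between $d$ and $2m$ draws ahead. Their residues modulo $q$ are the numbers $iq/p$ with $0\le i<p$. At least $p/2$ of them have $i\le(p-1)/2$, and for these at least half of the units modulo $q$ exceed $t\bmod q$. At such a time, given the draws up to $t-d$, the event~\eqref{eq:success} has probability at least
\[
 \frac{\varphi(m)}{2m}-O\bigl(2^\omega q\,d^{-1/2}\bigr)\ge\frac1{3(\omega+1)}.
\]
All these attempts fail with probability at most $\exp(-p/(6(\omega+1)))\le e^{-1/15}$.
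\end{proof}

Call $m$ \emph{separated} if $m=q_1\cdots q_r\,q_{r+1}$, where $r\ge1$, the numbers $q_1,\dots,q_r$ are primes, $q_{r+1}$ is any positive integer, and $q_i\ge q_{i+1}\log^3m$ for $1\le i\le r$. The next two statements complete the proof of Theorem~\ref{main:typical}.

\begin{proposition}\label{prop:separated}
For large separated $m$, $\ \E T_m=P^+(m)\bigl(1+O(1/\log m)\bigr)$.
\end{proposition}

\begin{proof}
Here $P^+(m)=q_1$. Put $\alpha=\min(\pi_a,1-\pi_a)$. By Hoeffding's inequality and Proposition~\ref{prop:linear}, the following hold outside an event of probability $O(m^{-2})$.
\begin{enumerate}[label=(\roman*)]
\item $|X_{t+q_i}-X_t-\pi_aq_i|\le\alpha q_i/2$ for all $t\le2q_1$ and $i\le r$.
\item Every $\ceil{q_{r+1}\log^2m}$ consecutive times in $[1,2q_1]$ include a visit to $H_{q_{r+1}}$.
\end{enumerate}
Assume both. Call a multiple $t$ of $q_i$ \emph{good} if $X_t$ is at distance at least $\alpha q_i/4$ from every multiple of $q_i$. By~\eqref{eq:kummer}, $q_i$ then divides $c(S_{t'})$ for all $t'\in[t,t+\alpha q_i/4)$. By (i), $t_1=q_1$ is good for $q_1$, and one of any two consecutive multiples of $q_i$ in $[0,2q_1]$ is good for $q_i$.

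For $i=2,\dots,r$, choose a good multiple $t_i$ of $q_i$ in $[t_{i-1},t_{i-1}+2q_i]$. The intervals $[t_i,t_i+\alpha q_i/4)$ are nested, by separation. By (ii), the last one contains a visit to $H_{q_{r+1}}$ among its first $\ceil{q_{r+1}\log^2m}$ times. The $q_i$ are pairwise coprime, so this is a visit to $H_m$, and it occurs by time $q_1(1+O(1/\log m))$. If the walk has not stopped by then, its expected remaining time is $O(m)$ by Proposition~\ref{prop:linear}.
\end{proof}

\begin{lemma}\label{lem:density}
The separated integers have density one.
\end{lemma}

\begin{proof}
Let $\xi_1>\xi_2>\cdots$ be the points of a Poisson process with intensity $e^{-s}\,ds/s$ on $(0,\infty)$, and put $V_i=\xi_i/\sum_j\xi_j$. Let $q_1\ge q_2\ge\cdots$ be the prime factors of a uniform random $m\le N$. Billingsley's theorem~\cite{bil,dg} states that $(\log q_i/\log m)_i$ converges to $(V_i)_i$ in finite-dimensional distributions as $N\to\infty$. It therefore suffices to show that almost surely, for some $r$, the open condition
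\[
 V_1>\dots>V_r>1-V_1-\dots-V_r
\]
holds. This says that some point $\xi_r$ exceeds the sum of all smaller points.

For $s=2^{-j}$, consider the event that $[s,2s)$ contains exactly one point, $[s/2,s)$ contains none, and the points below $s/2$ have sum less than $s$. The three conditions are independent, and the last has probability at least $1/2$ by Markov's inequality. So these events have probabilities bounded below, and infinitely many of them occur with positive probability. By Kolmogorov's zero--one law, this probability is one.
\end{proof}

\section{A Square-Root Law for the Best Moduli}
\label{sec:best}

In this section $\bfpi$ has $k\ge2$ positive coordinates and entropy $h$. We discard the other letters and write $\|\cdot\|$ for the maximum norm.

\subsection*{Construction of the moduli}

We shall take a modulus that divides $c(x)$ at every likely value $x$ of $S_n$. The walk misses these values with small probability, but not small enough to offset the bound $O(m)$. The following lemma gives a much shorter recovery time.

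\begin{lemma}\label{lem:recover}
Let $n$ be large, and let $m$ divide $c(x)$ for some $x\in\N^k$ with $|x|=n$. From any starting point, the expected time to reach $H_m$ is at most $\exp(C_0\log^2n)$, where $C_0$ depends only on $k$.
\end{lemma}

\begin{proof}
If $p^e$ exactly divides $m$, then $p\le n$, and $e\le k\log_2n$ by Legendre's formula. Put $L=\ceil{6(k+2)\log_2n}$ and $N=n^{2L+4}$. Inspect the walk at a time $t$ chosen uniformly between $N+1$ and $2N$ draws ahead. By~\eqref{eq:equi}, the pair $(X_t,t-X_t)$ modulo $p^L$ is within $O(p^L/\sqrt N)=O(n^{-2})$ of uniform in total variation.

For a uniform pair the $L$ digit columns are independent. Each has sum at least $p$ with probability $(p-1)/(2p)\ge1/4$, and each such column produces a carry. If $W$ counts these columns, then
\[
 \Pb(W<e)\le2^e\,\E2^{-W}\le n^k(7/8)^L\le n^{-2}.
\]
Summing over at most $n$ primes gives $\Pb(S_t\notin H_m)=O(1/n)\le1/2$. The expected hitting time is therefore at most $4N$.
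\end{proof}

\begin{proof}[Proof of Theorem~\ref{main:best}(b)]
For $\sqrt n\le w\le n^{2/3}$, let
\[
 m_n=\gcd\{c(x):\ |x|=n,\ \|x-n\bfpi\|\le w\}.
\]
Each of these coefficients is an integer multiple of the rational number $n!/\prod_i\ceil{n\pi_i+w}!$, and so is their greatest common divisor. As $m_n$ is also at most each of the coefficients, Stirling's formula gives
\begin{equation}\label{eq:size}
 \log m_n=nh+O(w\log n).
\end{equation}
By Hoeffding's inequality, $\Pb(T_{m_n}>n)\le2k\exp(-2w^2/n)$.

Take $w=A\sqrt n\log n$ with $A$ large. Lemma~\ref{lem:recover} gives $\E T_{m_n}\le n+1$, and~\eqref{eq:size} gives the first claim. Taking instead $w=A\sqrt n$ gives $\Pb(T_{m_n}\le n)\ge3/4$ and the second claim.
\end{proof}

\begin{remark}[Choosing the modulus]
Suppose that $M$ outcomes are required. Take the least $n$ with $m_n\ge nM$ in the first sequence and run the sampler with modulus $m_n$. Return its output modulo $M$, unless the output exceeds $M\floor{m_n/M}$, in which case start again. This is fair for every source. At $\bfpi$ it costs $(\log M)/h+O(\sqrt{\log M}(\log\log M)^2)$. Rounding $M$ up to a prime, as considered in Problem P3 of~\cite{gravel}, costs at least $M$.
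\end{remark}

\subsection*{The lower bound}

A modulus with smaller excess would make up nearly all of two multinomial coefficients at distance about $\sqrt n$. The next lemma excludes this. Its first step is the classical Chebyshev--Sylvester count of large prime factors in a product of consecutive terms of a progression. Its second step shows that many of these primes survive cancellation.

\begin{lemma}\label{lem:two}
For every $\eta>0$ there is $\delta_0>0$ such that the following holds for large $n$. Let $x,x'\in\N^k$ lie within $2\sqrt n\log n$ of $n\bfpi$. Suppose that $x'$ is at distance at least $\eta\sqrt n$ from every vector obtained by permuting the coordinates of $x$. Then $v_p(c(x))\ne v_p(c(x'))$ for at least $\delta_0\sqrt n$ primes $p>\sqrt n$.
\end{lemma}

\begin{proof}
Write $c(x)/c(x')=\prod_{y\ge1}y^{F(y)}$, where
\[
 F(y)=\mathbf 1[y\le|x|]-\mathbf 1[y\le|x'|]-\sum_i\bigl(\mathbf 1[y\le x_i]-\mathbf 1[y\le x_i']\bigr).
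\]
The support of $F$ is a union of at most $2k+1$ disjoint integer intervals on which $F$ is constant. Number them $B_1,B_2,\dots$ from right to left. Each lies within $O(\sqrt n\log n)$ of $\theta n$ for some $\theta\in\Theta=\{1\}\cup\{\pi_i\}_i$.

Let $D$ be the greatest length of these intervals. The sum $\sum_y|F(y)|$ is at least the $\ell^1$ distance between the increasing rearrangements of $x$ and $x'$, hence at least $\eta\sqrt n$. Since $|F|\le k$,
\[
 \frac{\eta\sqrt n}{k(2k+1)}\le D=O(\sqrt n\log n).
\]
Consider those ratios $\theta/\theta'>1$ of elements of $\Theta$ that are rational, and let $U$ be the product of their numerators in lowest terms. Put $\gamma=1/(20U)$, and choose $B=B_j$ to maximize $\gamma^j|B_j|$. Then $|B|\ge\gamma^{2k}D$, and the intervals to the right of $B$ have total length at most $2\gamma|B|$. Let
\[
 \mathcal Y=\{y\in B:y\equiv1\bmod U\},\qquad\ell=|\mathcal Y|\sim|B|/U,\qquad z=D\sqrt{\log n}.
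\]

\emph{Large prime factors.} The product of the elements of $\mathcal Y$ has logarithm $(1+o(1))\ell\log n$. Primes dividing $U$ do not divide it, and any other prime $p$ has exponent at most $\ell/(p-1)+\log_p(2n)$. By the estimates of Mertens and Chebyshev, the primes $p\le z$ contribute at most
\[
 \ell\log z+O(z)=(\tfrac12+o(1))\,\ell\log n
\]
to the logarithm. So at least $\ell/3$ elements of $\mathcal Y$ have a prime factor $p>z$. Since $z>|B|$, each such prime divides exactly one element of $B$. Since $z^2>2n$, an integer up to $2n$ has at most one prime factor above $z$, counted with multiplicity.

\emph{Cancellation.} Discard the primes that divide an element of an interval to the right of $B$. There are at most $2\gamma|B|\le\ell/9$ of them.

Now let $B'$ be an interval to the left of $B$, and suppose that $p>z$ divides $y\in\mathcal Y$ and $y'\in B'$. Write $y/y'=u/v$ in lowest terms, so that $v\le2n/z=o(D)$. Let $B$ and $B'$ correspond to $\theta\ge\theta'$. All these fractions lie in an interval of length $O(D/n)$, within $o(1)$ of $\theta/\theta'$.

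None of them equals $\theta/\theta'$. For $\theta=\theta'$ this holds because $y\ne y'$. For $\theta>\theta'$, equality would make $u\ge2$ divide both $U$ and $y$. Consequently $v\ge v_0(n)$, where $v_0(n)\to\infty$.

Distinct fractions with $V\le v<2V$ are at least $1/(4V^2)$ apart, so at most $1+O(V^2D/n)$ of them occur. Each arises from at most $1+D/V=O(D/V)$ pairs $(y,y')$, because $v\mid y'$. Summing over dyadic $V$ between $v_0$ and $2n/z$ bounds the number of pairs by
\[
 O(D/v_0+D^2/z)=o(D)=o(\ell).
\]
Discard the corresponding primes for every $B'$.

At least $\ell/5$ primes remain. Each divides exactly one element $y$ of the support of $F$, so its exponent in $c(x)/c(x')$ is $F(y)\ne0$. Since $\ell$ is at least a constant times $\sqrt n$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main:best}(a)]
Write $T=T_m$, $n=\floor{(\log m)/h}$ and $W_t=S_t-t\bfpi$. Let $G$ be the event that
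\[
 \max_{t\le2n}\|W_t\|\le\sqrt{n\log n}\qquad\text{and}\qquad
 \max_{|t-n|\le\sqrt n\log n}\|W_t-W_n\|\le n^{1/3}.
\]
By Kolmogorov's inequality, $\Pb(G)\to1$. On $G$, Stirling's formula gives
\begin{equation}\label{eq:stirling}
 \log c(S_t)=th+O\bigl(\sqrt{n\log n}\bigr)\qquad(n/2\le t\le2n).
\end{equation}
Put $n'=n+\floor{\eps\sqrt n\log n}$, with $0<\eps<1$ to be chosen, and suppose that $\Pb(T\le n')\ge1/4$. Let $\mathcal Z$ be the set of values of $S_T$ on $G\cap\{T\le n'\}$. Since $c(S_T)\ge m$ and $c$ is nondecreasing, \eqref{eq:stirling} gives $T\ge n-\sqrt n\log n$ on this event. Thus every $x\in\mathcal Z$ lies within $2\sqrt n\log n$ of $n\bfpi$ and satisfies
\begin{equation}\label{eq:quotient}
 m\mid c(x),\qquad\log\bigl(c(x)/m\bigr)\le2\eps h\sqrt n\log n .
\end{equation}

Fix $x\in\mathcal Z$. Suppose that every point of $\mathcal Z$ were within $\eta\sqrt n$ of a permutation of $x$. As $W_T=S_T-|S_T|\bfpi$ is a linear function of $S_T$, the first coordinate of $W_n$ would lie, with probability at least $1/5$, in a fixed union of $k!$ intervals of length $O(\eta\sqrt n)$. Its atoms are $O(n^{-1/2})$, so this is impossible for a small $\eta$ depending only on $\bfpi$.

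Lemma~\ref{lem:two} therefore applies to $x$ and some $x'\in\mathcal Z$. Each prime that it supplies divides $c(x)/m$ or $c(x')/m$. Hence
\[
 \log\bigl(c(x)/m\bigr)+\log\bigl(c(x')/m\bigr)\ge\tfrac12\delta_0\sqrt n\log n .
\]
This contradicts~\eqref{eq:quotient} once $\eps<\delta_0/(8h)$. For such $\eps$ and large $m$ we conclude that $\Pb(T>n')\ge3/4$, which is the assertion in probability.

For the mean, Wald's identity and $c(x)\bfpi^x\le1$ give $h\,\E T\ge\E\log c(S_T)$. We always have $c(S_T)\ge m$. The event $G\cap\{T>n'\}$ has probability at least $1/2$, and on it
\[
 \log c(S_T)\ge\log c(S_{n'})\ge\log m+\tfrac12\eps h\sqrt n\log n
\]
by~\eqref{eq:stirling}. Hence $\E T\ge(\log m)/h+\frac14\eps\sqrt n\log n$.
\end{proof}

\section{Open Problems and Future Directions}

\begin{enumerate}[label=\textbf{Q\arabic*.},leftmargin=*,itemsep=4pt]
\item \textbf{The mean at the best moduli.} Theorem~\ref{main:best} leaves a factor $\log\log m$ undetermined. It comes from the rare runs that miss the likely values of $S_n$. Is the recovery time $\exp(O(\log^2n))$ of Lemma~\ref{lem:recover} sharp for these moduli?

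\item \textbf{Every modulus.} Is $\E T_m=P^+(m)\,m^{o(1)}$ for all squarefree $m$? What is the growth exponent for $m=2^j$ when the source has many letters?

\item \textbf{Fair stopping sets.} Bernard and Letac characterized the sets that support an even procedure. Theorem~\ref{thm:fair} shows that the class of sets supporting a fair procedure is larger. Can it be characterized, and does it contain asymptotically optimal sets whose output can be computed in nearly linear time?
\end{enumerate}

\end{document}
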